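# How Many Steps for $k$ Facts? The Optimal Budget of Multi-Step Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step retrievers collect evidence one chunk at a time, and are usually given about one step per support fact. However, they score each chunk without seeing the other unretrieved chunks, and it is not known how many steps this restriction can cost. In this work, we determine the worst-case budget for questions whose support can be checked chunk by chunk. With $k\ge2$ support facts, $m$ chunks and $b\ge6\log_2k$ bits per chunk, it is $\Theta(\min\{m,k^2b\})$. A greedy inner-product agent of the kind used in Q-RAG attains this bound. The matching lower bound holds for every embedding dimension, positional encoding and temperature. We also show that a stopping test with margin $\Delta$ guarantees a budget of $O(k\log k/\Delta^2)$, whatever the context and chunk lengths. For $\Delta\le k^{-1/2}$, this is optimal up to the logarithm.

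## 1 Introduction

Retrieval lets a language model answer from a few chunks of a long context. When an answer rests on several facts, the retriever works in steps, and earlier results guide later choices. Q-RAG (Sorokin et al., 2025) learns this process with a Q-function that is the inner product of a state embedding and a chunk embedding. The agent is rewarded if it holds all support facts after $T$ steps.

The authors of Q-RAG prove that such inner products can approximate any continuous score. The budget $T$ is studied only empirically. Four steps serve for three-fact questions on contexts of millions of tokens, and a threshold on Q-values usually recognizes the right moment to stop. This leaves a basic question. *If the answer rests on $k$ facts and the embedders are as good as possible, how large must $T$ be?*

One might expect the answer $k$, as for a chain of hops, or an answer that grows with the context. In this work, we show that both expectations fail for a natural class of questions. The budget stops growing with the context, but it is quadratic in the number of facts and linear in the length of a chunk. Our contributions are as follows:

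- We determine the optimal budget, $\Theta(\min\{m,k^2b\})$, up to absolute constants. The main step is a lower bound against all randomized policies.
- We bound the budget by the margin of the stopping test alone, and show that this bound is tight up to a factor $\log k$ when $\Delta\le k^{-1/2}$.
- We show that sampling can be exponentially faster than greedy retrieval when every context has an answer.

## 2 Related Work

Much theory on dense retrieval asks what embeddings can represent in one step (Weller et al., 2025; Agarwal et al., 2026). Our lower bounds allow arbitrary scores and count steps instead.

A retrieval step returns the first present item of a ranking. Barceló et al. (2025) study such queries as a model of hard attention, and show that $k$-fold composition needs exactly $k$ of them. A closely related model is a decision tree that pays for only one of its two answers. Knop et al. (2021) bound its cost by a hitting-set size times the logarithm of the number of monomials. The counting behind our Theorem 1 is of the same kind, and goes back to Yannakakis (1991) and to halving (Littlestone, 1988). What we add there is its realization by one inner product per step.

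The closest lower bounds are the nearly quadratic separations between query complexity and unambiguous certificates (Göös et al., 2015; Aaronson et al., 2016; Ambainis et al., 2016). Those certificates pay for every variable they mention, so width $k$ forces at most $k^2$ queries over any alphabet. A support pays only for chunks that are present, which makes the additional factor $b$ possible. We borrow from Göös et al. the idea of a full column that points to a defect in every other column. We hide the pointers by secret sharing (McEliece and Sarwate, 1981), and analyse them by inclusion–exclusion, as in Indyk (2001).

Our margin bound uses the Gaussian smoothing of Langford and Shawe-Taylor (2002), and resembles the mistake bounds of Hanneke et al. (2021) for voting predictors. Section 5 draws on the algorithm of Clarkson (1995). Its recursive adversary is similar in spirit to the lower bound of Assadi et al. (2019) for planar linear programming.

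## 3 Methods

### 3.1 Preliminaries

Fix the query, and let $U$ be the set of possible chunks, with $|U|\le2^b$. A chunk may contain a time stamp. A context $C$ is a sequence of distinct chunks, which we also view as a set. A *question* assigns to certain sets $C$, called *answerable*, a support $F^\star(C)\subseteq C$ of at most $k$ chunks. It is *checkable* if it satisfies two conditions:

- **(A1) Distractors can be removed.** If $F^\star(C)=F$ and $F\subseteq C'\subseteq C$, then $F^\star(C')=F$.
- **(A2) Distractors can be combined.** If $F^\star(C)=F^\star(C')=F$, then $F^\star(C\cup C')=F$.

Chains of look-ups in which a later statement overrides an earlier one are checkable.

Let $\mathcal F$ be the set of possible supports, so $|\mathcal F|\le2^{k(b+1)}$. A chunk *refutes* $F\in\mathcal F$ if it occurs in no context with support $F$. Write $V(F)$ for the set of such chunks. By (A1) and (A2),
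$$F^\star(C)=F\iff F\subseteq C\ \text{ and }\ C\cap V(F)=\emptyset.\tag{1}$$
In particular $F\cap V(F)=\emptyset$. Since the set $F\cup F'$ cannot have two supports,
$$F\ne F'\implies F\cap V(F')\ne\emptyset\ \text{ or }\ F'\cap V(F)\ne\emptyset.\tag{2}$$
Conversely, any family of pairs $(F,V(F))$ of disjoint sets satisfying (2) defines a checkable question through (1).

Checkable questions admit perfect threshold stopping. In state $S$, give score 1 to the chunks that refute $F^\star(S)$, or to all chunks if $S$ is not answerable, and score 0 to the rest. On an answerable context $C\supseteq S$, no remaining chunk scores 1 exactly when $F^\star(C)\subseteq S$.

At each step, a *policy* ranks all pairs (chunk, position) and receives the first unretrieved pair that occurs in the context. The ranking may depend on the history, the context length and private randomness. This covers greedy Q-RAG with absolute or relative positions. It also covers Boltzmann sampling, which is greedy selection after adding Gumbel noise, and LLM agents that send queries to a pointwise retriever. It does not cover methods that read or aggregate the unretrieved chunks.

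We repeatedly use the following *deletion principle*. If a chunk is not retrieved in the first $t$ steps, then deleting it and leaving its position vacant does not change those steps.

Let $T^\star(k,b,m)$ be the least $T$ such that every checkable question has a policy with the following guarantee: on each answerable context of at most $m$ chunks, it collects the support within $T$ steps with probability at least $1/2$.

### 3.2 Retrieval by voting

The agent keeps the supports that are still possible and retrieves the chunk that refutes most of them. This score is an average of stopping tests, so it can reuse their chunk embeddings.

**Theorem 1 (Greedy inner-product agent).** *Consider a checkable question and maps $h:\mathcal F\to\mathbb R^d$, $g:U\to\mathbb R^d$ with*
$$\big|\langle h(F),g(x)\rangle-\mathbf 1[x\in V(F)]\big|\le\frac1{16k}\qquad\text{for all }F,x.$$
*There are embedders $E_s,E_a$ of dimension $d+2$ such that the greedy policy for $Q(S,x)=\langle E_s(S),E_a(x)\rangle$ collects the support of every answerable context within*
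$$\lceil(4k+2)\ln|\mathcal F|\rceil+k=O(k^2b)$$
*steps. The state $S$ contains only the retrieved chunks, in document order.*

Suitable maps always exist with $d=|U|$: take unit coordinate vectors for $g$, and the indicator of $V(F)$ for $h(F)$. The proof is in Appendix A.

### 3.3 A budget from the stopping margin

In the experiments of Sorokin et al. on BabiLong QA2, a whole interval of thresholds stops almost perfectly. This suggests a second parameter. A checkable question has *margin* $\Delta\in(0,1]$ if there are a threshold $\theta$ and vectors $h(F),g(x)$ of norm at most 1 such that $\langle h(F),g(x)\rangle$ is at least $\theta+\Delta$ for $x\in V(F)$, and at most $\theta-\Delta$ otherwise.

**Theorem 2 (Margin bound).** *For every checkable question with margin $\Delta$, some greedy policy collects the support of every answerable context within*
$$\frac{32k\ln(32k)}{\Delta^2}+k$$
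*steps. Its score depends only on the state and the candidate chunk.*

The bound involves neither $m$, $b$ nor the dimension. The score used for searching may need a larger dimension than the stopping test. The proof is in Appendix B.

## 4 Lower Bounds

### 4.1 Setup

Fix integers $K,L\ge1$. Take a $K\times K$ array of *cells*, each containing $L$ *pairs* of *slots*. A slot is written $(i,j,\ell,\sigma)$, for column $i$, row $j$, pair $\ell$ and side $\sigma\in\{0,1\}$. A chunk is a slot together with a *payload* in $\mathbb F_q$, where $q$ is the power of two with $K4^L\le q<2K4^L$. A pair is *complete* in a context if both of its slots are occupied.

**Supports.** A support $F$ chooses a column $i$, one pair $\ell_j$ in each row $j$ of that column, and payloads $y\in\mathbb F_q^{2K}$ for these $2K$ slots.

Fix a $K\times2K$ Vandermonde matrix $G$ over $\mathbb F_q$, so that any $K$ of its columns are independent. Through a fixed surjection, read the coordinates of $Gy$ as triples
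$$(z_t,\rho_t,z'_t)\in\{0,1\}^L\times[K]\times\{0,1\}^L,\qquad t\in[K].$$
The set $V(F)$ consists of:

1. the chunks that occupy a slot of $F$ with a different payload;
2. all chunks in the slots $(i,j,\ell,1-z_j(\ell))$, for $j\in[K]$ and $\ell\ne\ell_j$;
3. all chunks in the slots $(i',\rho_{i'},\ell,1-z'_{i'}(\ell))$, for $i'\ne i$ and $\ell\in[L]$.

Clearly $F\cap V(F)=\emptyset$. A support in another column meets $V(F)$ by item 3. A different support in the same column meets it by item 1 or 2. Hence (2) holds and the question is checkable.

**Contexts.** Choose a column $I$ uniformly. In every other column, declare one uniformly chosen cell *defective*. Occupy a uniformly random side of every pair. Then complete one uniformly chosen pair in every cell that is not defective.

Let $F$ consist of the complete pairs of column $I$. Payloads outside $F$ are independent and uniform. The payloads $y$ of $F$ are uniform subject to $Gy$ being a fixed encoding of the true layout. That is, $z_j$ lists the occupied sides of the incomplete pairs in cell $(I,j)$, while $\rho_i$ and $z'_i$ give the row and the occupied sides of the defective cell of column $i$. Unused entries take default values. Finally, shuffle the chunks uniformly.

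The resulting context has support $F$. Any $K$ coordinates of $y$ extend uniquely to a solution of the constraint on $Gy$. Thus, given everything else, any $K$ payloads of $F$ are independent and uniform.

Informally, finding a complete pair costs about $L$ steps. Testing a column requires a constant fraction of its $K$ pairs, and there are $K$ columns to test.

### 4.2 The optimal budget

**Theorem 3 (Hard questions).** *The question above has $2K$ support facts, $\log_2|U|\le3L+3\log_2K+1$ and margin $(40KL)^{-1/2}$. Its random context has at most $K^2(L+1)$ chunks. For every policy with $T$ steps:*

*(a) if $K=1$, the probability of retrieving any support fact is at most $2T/L$;*

*(b) if $80$ divides $K$ and $T\le10^{-6}K^2L$, the probability of retrieving at least $K/40$ support facts is less than $1/2$.*

Together with Theorems 1 and 2, this answers our question.

**Theorem 4 (Optimal budget).** *For $k\ge2$, $b\ge6\log_2k$ and $m\ge1$,*
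$$T^\star(k,b,m)=\Theta\big(\min\{m,\ k^2b\}\big).$$
*For $k\ge2$ and $\Delta\le k^{-1/2}$, the worst-case budget over checkable questions with margin $\Delta$ lies between $\Omega(k/\Delta^2)$ and $O(k\log k/\Delta^2)$. All implied constants are absolute.*

Both theorems are proved in Appendix C. The upper bound is attained by a greedy agent without positional encoding, so sampling, extra memory and positional encodings improve $T^\star$ by at most a constant factor.

## 5 Ablation Study

We examine two features of the model.

**Without (A2).** Take one cell without payloads. Call a context answerable if it has exactly one complete pair, and let that pair be the support. This question satisfies (A1), with $k=2$ and $b=\lceil\log_2(2L)\rceil$. On the random context of $m=L+1$ chunks, Lemma 1 of Appendix C shows that every policy needs $L/4$ steps. Without (A2), the budget can therefore be linear in the context and exponential in $b$.

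**Without unanswerable contexts.** Call a checkable question *total* if every set is answerable. Then $S\mapsto V(F^\star(S))$ is a violator space of dimension at most $k$. Clarkson's reweighting algorithm finds the support in an expected $O(k\log m)$ rounds of $O(k^2)$ weighted samples (Brise and Gärtner, 2009, Theorem 3.12). A policy can draw each sample in one step, by retrieving the chunk with the best noisy score and comparing it with the chunks it already holds. Hence $O(k^3\log m)$ expected steps suffice, for every $b$. Greedy policies cannot achieve this.

**Theorem 5 (Total questions at zero temperature).** *Let $f:\{0,1\}^n\to\{0,1\}$ have decision tree depth $D$, and suppose that the cube can be partitioned into subcubes of codimension at most $u$ on which $f$ is constant. For every $L\ge1$ there is a total checkable question with $k=2u$ and $b=2L+2+\lceil\log_2n\rceil$ on which every deterministic policy needs at least $DL$ steps, for some context of $n(L+2)$ chunks.*

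The proof is in Appendix D. For $f(x)=x$, we obtain a two-fact question with $O(m)$-bit chunks on which greedy retrieval needs $m-2$ steps, while sampling needs $O(\log m)$. Annealing the temperature to zero can thus be exponentially costly.

Ambainis et al. (2016) construct functions with $D\ge u^{2-o(1)}$. Hence, for infinitely many $k$ and all sufficiently large $b$, greedy retrieval needs $k^{2-o(1)}b$ steps even on total questions.

## 6 Conclusion

This work determined the budget of multi-step retrieval on checkable questions. It is independent of the context length once the context is long, and of order $k^2b$ in the worst case. An inner-product agent attains it, and the margin of the stopping test bounds it without reference to chunk length.

These are worst-case results. The hard questions are synthetic, the constants are not optimized, and we do not show that training finds the embedders of Theorem 1. Two gaps remain: the factor $\log k$ in the margin bound, and the optimal dependence on $k$ for sampling policies on total questions.

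## A Analysis of the voting agent

*Proof of Theorem 1.* Choose distinct unit vectors $w(x)\in\mathbb R^2$ and set $E_a(x)=(g(x),w(x))$. Ties are broken by document order.

**The procedure.** Maintain a set $\mathcal L$ of live supports, initially $\mathcal F$. While $|\mathcal L|\ge2$, use the state vector $(\bar h,0)$, where $\bar h$ is the mean of $h$ over $\mathcal L$. Let $a$ be the retrieved chunk. Remove every support that $a$ refutes, and every support containing an unretrieved chunk whose score is strictly greater than that of $a$. Such a chunk is absent from the context, so the true support survives.

When one support remains, fetch each of its missing chunks $x$ with the state vector $(0,w(x))$. This takes at most $k$ steps. If the context is exhausted earlier, the support has already been collected.

**Progress.** Let $n\ge2$ and $n'$ be the numbers of live supports before and after a step. Let $r(x)$ be the fraction of the $n$ supports that $x$ refutes. The score of $x$ is within $1/(16k)$ of $r(x)$, and $nr(a)\le n-n'$.

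Consider a chunk $x$ of a surviving support. Either it was retrieved earlier, so that $r(x)=0$, or its score is at most that of $a$. In both cases $r(x)\le r(a)+1/(8k)$. The chunks of one survivor therefore refute at most $k(n-n')+n/8$ supports in total. Applying (2) to all pairs of survivors gives
$$\binom{n'}2\le n'\Big(k(n-n')+\frac n8\Big).$$
Since $n/4\le(n-1)/2$, this rearranges to
$$n'-1\le\Big(1-\frac1{4k+2}\Big)(n-1).$$
Thus one support remains after at most $\lceil(4k+2)\ln|\mathcal F|\rceil$ steps.

**Removing the memory.** Given a state $S$, run the procedure for $|S|$ steps with $S$ itself as the context. Define $E_s(S)$ as the vector it would use next, or zero if there is none. If $S$ arose in a real run, the deletion principle shows that this replay retrieves the same chunks in the same order. It therefore produces the correct vector. ∎

## B Analysis of the margin bound

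*Proof of Theorem 2.* We give a procedure that makes membership tests "is $x\in C$?", never repeats a test, and ends having received a yes for every support fact. It suffices to bound its number of yes answers. Indeed, a policy obtains the next yes in one step by ranking chunks in the order in which they would be tested if all answers were no. The replay of Appendix A makes this ranking a function of the state.

Call $F$ live if no member of $F$ has received a no and no member of $V(F)$ has received a yes. The true support is always live.

**The potential.** Put $\delta=1/(32k)$ and $v=\Delta^2/(2\ln(1/\delta))$. Let $P_F=\mathcal N(h(F),vI)$, $P_0=\mathcal N(0,vI)$ and $A_x=\{z:\langle z,g(x)\rangle>\theta\}$. The Gaussian tail bound gives
$$\big|P_F(A_x)-\mathbf 1[x\in V(F)]\big|\le\delta.$$

For a distribution $\nu$ on live supports, write $P_\nu=\sum_F\nu(F)P_F$. Choose $\nu$ to minimize $\mathrm{KL}(P_\nu\|P_0)$, and call the minimum $\Psi$. Then
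$$0\le\Psi\le\frac1{2v}=\frac{\ln(32k)}{\Delta^2}.$$

If $P$ minimizes $\mathrm{KL}(\cdot\|P_0)$ over a convex set containing $P'$, then $\mathrm{KL}(P'\|P_0)\ge\mathrm{KL}(P'\|P)+\mathrm{KL}(P\|P_0)$ (Csiszár, 1975). Moreover, KL dominates the squared Hellinger distance. So when the live set shrinks and the minimizer becomes $\nu'$, every event $A$ satisfies
$$\Psi'-\Psi\ge\Big(\sqrt{P_\nu(A)}-\sqrt{P_{\nu'}(A)}\Big)^2.\tag{3}$$
Let $r(x)=\nu\{F:x\in V(F)\}$. The procedure distinguishes two cases.

**Some untested chunk has $r(x)\ge1/(4k)$.** Test it. A no costs nothing. After a yes, we have $P_\nu(A_x)\ge1/(8k)$ and $P_{\nu'}(A_x)\le1/(32k)$. By (3), $\Psi$ rises by at least $1/(32k)$.

**No such chunk exists.** Every chunk of a live support then has $r<1/(4k)$, because the tested ones received a yes and have $r=0$. For independent $F,F'\sim\nu$, this gives $\Pr[F\cap V(F')\ne\emptyset]<1/4$. By (2), $\Pr[F\ne F']<1/2$, so some $F$ has $\nu(F)>1/2$. Every member of $V(F)$ has $r>1/2$, and so has already received a no.

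Test the untested members of $F$. If all are present, then $F$ is the support by (1), and we stop. Otherwise $F$ is no longer live. Every remaining live $F'$ avoids $V(F)$, so (2) gives $F\cap V(F')\ne\emptyset$. For $A=\bigcap_{x\in F}A_x^c$ we get $P_\nu(A)\ge(1-k\delta)/2=31/64$ and $P_{\nu'}(A)\le1/32$. By (3), $\Psi$ rises by at least $1/4$, at a cost of at most $k$ yes answers.

Every round except the last tests a new chunk, so the procedure ends. Apart from at most $k$ final answers, each yes is paid for by a rise of $1/(32k)$ in $\Psi$. ∎

## C Analysis of the hard questions

We fix the private randomness of the policy throughout. The policy *touches* a pair when it first retrieves one of its chunks. The first lemma shows that a complete pair is hard to find.

**Lemma 1 (One cell).** *Suppose that a given cell of a random context has exactly one complete pair $\ell^*$. Delete one of its two chunks, chosen by a fair coin. Assume that $\ell^*$ is uniform on $[L]$ and independent of the resulting context. Then, on the original context, a chunk of this pair is among the first $t$ chunks retrieved from the cell with probability at most $2t/L$.*

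*Proof.* Suppose the event occurs. With probability $1/2$, the coin spares the chunk of the pair that is retrieved first. By the deletion principle, $\ell^*$ is then among the first $t$ pairs of the cell touched on the reduced context. By independence, the latter event has probability at most $t/L$. ∎

A retrieval step also leaks information about unretrieved payloads, since everything ranked above the result is absent. The second lemma controls this leak.

**Lemma 2 (Bounded independence).** *Let $Y_1,\dots,Y_n$ take values in a set of size $q$, and let $s\ge1$. A deterministic procedure makes tests "is $Y_a=y$?" and halts no later than its $s$-th yes. If any $40s$ of the variables are independent and uniform, then the probability of any set of transcripts exceeds its probability under full independence by at most $0.16$.*

*Proof.* We may assume that no test is repeated or concerns a variable that has already received a yes. A transcript fixes the variables in a set $A$ with $|A|\le s$. For each $a\notin A$, it excludes a fraction $p_a$ of the values. Put $H=\sum_{a\notin A}\ln\frac1{1-p_a}$. Under full independence the transcript has probability $q^{-|A|}e^{-H}$.

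**Typical transcripts.** Under full independence, consider a test whose conditional probability of a yes is $\pi$. A no raises $H$ by $\ln\frac1{1-\pi}$, and a yes does not raise it. The expected rise is at most $(1-\pi)\ln\frac1{1-\pi}\le\pi$. Hence $\mathbb EH\le s$, and $H\le10s$ with probability at least $0.9$.

**Comparison.** Fix a transcript with $H\le10s$, and put $r=39s$. Given the values on $A$, any $r$ other variables are independent and uniform under both distributions. Consider the probability that all of the other variables avoid their excluded sets. By the Bonferroni inequalities, it lies between the inclusion–exclusion sums of orders $r-1$ and $r$. These sums are the same for both distributions, and they differ by at most
$$\frac{(\sum_a p_a)^r}{r!}\le\frac{H^r}{r!}\le3^{-r}e^{3H}\le e^{-H}\big(e^{40}3^{-39}\big)^s\le0.06\,e^{-H}.$$
Each such transcript thus keeps at least $0.94$ of its probability. The total variation distance is therefore at most $0.1+0.06$. ∎

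*Proof of Theorem 3.*

**Parameters.** We have $|U|=2K^2Lq\le4K^3L4^L$, which gives the stated bound. The context always has $K^2L+K^2-K+1$ chunks.

For the margin, use one coordinate per slot and one per chunk. Let $g(x)=(e_{\mathrm{slot}(x)}+e_x)/\sqrt2$. To form $h(F)$, add $e_\tau$ over the slots $\tau$ named in items 1–3, subtract $\sum_{x\in F}e_x$, and divide by $\sqrt{5KL}$. There are at most $2KL+3K$ terms, so $\|h(F)\|\le1$. The inner product is $\mathbf 1[x\in V(F)]/\sqrt{10KL}$, which gives margin $(40KL)^{-1/2}$.

**Part (a).** When $K=1$, either payload of $F$ is uniform given the layout and the payloads outside $F$. After the deletion in Lemma 1, every pair therefore holds one chunk with an independent uniform side and payload, whatever $\ell^*$ is. The lemma applies with $t=T$.

**Part (b): making the payloads independent.** Put $s=K/40$. Let $\widetilde C$ be generated like $C$, but with all payloads independent and uniform. Condition on everything except the $2K$ payloads of $F$.

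A step can be simulated by scanning its ranking. The presence of an entry is known unless it has the slot and position of an unretrieved member of $F$, in which case one equality test decides it. Stop after $T$ steps or $s$ yes answers. The payloads of $F$ are $40s$-wise uniform, and $s$ chunks of $F$ lie in at least $s/2$ pairs. So Lemma 2 gives
$$\Pr[\text{at least }s\text{ chunks of }F\text{ are retrieved on }C]\le0.16+\Pr[\mathcal E],\tag{4}$$
where $\mathcal E$ is the event that, on $\widetilde C$, the policy touches at least $K/80$ complete pairs of column $I$.

**Hiding the column.** Choose a row $J$ uniformly. Obtain $C^-$ from $\widetilde C$ by deleting a random one of the two chunks of the complete pair in cell $(I,J)$. Column $I$ now has the same law as the other columns, so $I$ is uniform and independent of $C^-$.

Given $\mathcal E$, with probability $79/80$ the row $J$ avoids the first $K/80$ complete pairs touched in column $I$. By the deletion principle, the policy then touches the same pairs on $C^-$. Let $Z$ be the total number of complete pairs it touches on $C^-$. At most $80Z/K$ columns contain $K/80$ of them, so
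$$\frac{79}{80}\Pr[\mathcal E]\le\frac{80\,\mathbb EZ}{K^2}.\tag{5}$$

**Hiding the pairs.** Put $t=\lfloor L/1000\rfloor$. Lemma 1 applies to each cell of $C^-$, conditioned on that cell having a complete pair. In expectation, at most $2tK^2/L$ complete pairs are thus touched within the first $t$ retrievals from their cell. Every other touched complete pair accounts for at least $t+1$ steps in its own cell. Hence
$$\mathbb EZ\le\frac{2tK^2}L+\frac T{t+1}\le0.003K^2.$$
By (5), $\Pr[\mathcal E]\le0.25$. The right side of (4) is then at most $0.41$. ∎

*Proof of Theorem 4.* The upper bounds follow from Theorems 1 and 2, and from the fact that $m$ steps exhaust the context. A question whose only support is a single chunk needs one step, which settles every case where the claimed lower bound is at most an absolute constant. In the other cases we apply Theorem 3.

**Chunk length.** If $k<160$, take $K=1$ and $L=\min\{m-1,\lfloor b/6\rfloor\}$. If $k\ge160$, we may assume $m\ge12800$. Let $K$ be the largest multiple of 80 with $2K\le k$ and $2K^2\le m$, and take
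$$L=\min\{\lfloor b/6\rfloor,\ \lfloor m/K^2\rfloor-1\}.$$
In both cases $3L+3\log_2K+1\le b$, $K^2(L+1)\le m$ and $K^2L=\Omega(\min\{m,k^2b\})$.

**Margin.** If $k<3200$, take $K=1$. Otherwise let $K$ be the largest multiple of 80 with $40K\le k$. Put $L=\lfloor1/(40K\Delta^2)\rfloor$. If $L=0$, then $k<3200$ and $k/\Delta^2$ is bounded. Otherwise the margin is at least $\Delta$, and $K^2L=\Omega(k/\Delta^2)$. ∎

## D Total questions

*Proof of Theorem 5.* The matrix
$$\phi=\begin{pmatrix}6&5&1\\3&4&2\end{pmatrix}$$
has two properties, both checked by inspection:

1. In every submatrix, an entry that is largest in its row and its column is the largest entry.
2. Every row is exceeded by another row in some column, and every column is exceeded by another column in some row.

**One bit.** Red chunks are the words in $\{1,2\}^{L+2}$ that start with 1. Blue chunks are the words in $\{1,2,3\}^{L+2}$ that start with 1. Treat the red word $2\cdots2$ and the blue word $3\cdots3$ as defaults that are always available.

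Order red–blue pairs $(x,y)$ lexicographically by $(\phi(x_t,y_t))_{t\le L+2}$. Property 1, applied letter by letter, shows that an available pair is best exactly when no replacement of one of its words improves it. The contexts with a given best pair therefore have the form (1). Here $F$ is the pair without defaults, and $V(F)$ is the set of improving chunks. The last letter of the best red word encodes a bit.

**The question.** Take $n$ disjoint copies, which use at most $n4^{L+1}$ chunks. The $n$ bits of a context lie in one subcube of the partition. Let the support be the union of the supports of the copies that this subcube fixes. This partitions all contexts into classes of the form (1), so the question is total and checkable, with $k=2u$.

**The adversary.** For each copy, keep a red and a blue prefix, both initially $1$. The *pool* of the copy consists of its undelivered chunks that extend these prefixes. At each step, deliver the highest-ranked entry whose chunk is in a pool and whose position is unoccupied.

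After each of the first $L$ deliveries from a copy, extend both of its prefixes by one letter. If the delivered chunk is red with next letter $i$, use letters $(i',j')$ with $\phi(i',j')>\phi(i,j')$, which exist by property 2. Treat blue chunks symmetrically. The delivered chunk then improves no pair from the new pool.

After the $L$-th delivery and its extension, also fix the last letters. Choose the bit as an optimal decision tree adversary for $f$ would, so that $f$ stays undetermined while fewer than $D$ bits are fixed. Two chunks remain in the pool, and the process continues until all $n(L+2)$ chunks are delivered.

Pools and unoccupied positions only shrink, so this is the true run of the policy on the final context. In each copy, the last two chunks form the best pair, since neither a default nor an earlier chunk improves them. Once the policy holds the support, all bits of its subcube have been fixed, and they determine $f$. At least $D$ copies have then received $L$ steps each. ∎
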